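# Existence and Nonexistence of Dual Solutions for Continuous Multiphase Partitioning Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The dual approach of Bae, Yuan and Tai to the convex relaxed Potts model maximizes the integral of the minimum, or log-sum smoothed minimum, of the functions $f_i+\operatorname{div}p_i$, and reads the labeling off a maximizer. We ask whether a maximizer exists. On a cube, we prove that one with integrable divergences exists for all continuous data if and only if there are two labels or the domain is one-dimensional. This holds with and without smoothing. In all other cases we construct continuous data for which the unsmoothed relaxation has a unique minimizer, a binary labeling with one flat interface, and yet a divergence blows up in $L^1$ along every maximizing sequence. For each finite $q>1$, Hölder continuous data produce the same blow-up in $L^q$. We also give a repair. If only the differences $p_i-p_l$ are required to have divergences, a maximizer exists for all bounded data and obeys an explicit bound. Even this repaired dual cannot certify the flat interface by the unique-minimum criterion.

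**Keywords** Convex relaxation · Potts model · Dual attainment · Continuous max-flow · Total variation

## 1 Introduction

The continuous Potts model divides a domain into $n$ regions by minimizing a data cost plus the perimeters of the regions. For two regions it has an exact convex relaxation (Strang 1983; Nikolova et al. 2006). For more regions, Zach et al. (2008) and Lellmann et al. (2009) replaced the indicator functions by a function with values in the simplex.

Bae et al. (2011) eliminated this function and obtained a dual model in $n$ vector fields $p_i$. Their analysis starts from a maximizer and compares the numbers $f_i+\operatorname{div}p_i$ at each point. If the smallest of them is everywhere unique, it determines a global minimizer of the Potts model. Their algorithm maximizes a log-sum smoothing of the dual energy. Yuan et al. (2010) recast the dual model as a continuous maximum flow problem.

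This raises a basic question: *does the dual model have a solution?* Bae et al. (2011, Sect. 2.2.2) infer a saddle point from the minimax theorem. That argument does give equality of the optimal values. However, the constraint $|p_i|\le\alpha$ does not bound the divergences, and the dual energy does not change when one common field is added to all the $p_i$. Nothing obviously keeps $\operatorname{div}p_i$ a function in the limit.

To our knowledge, the question has not been examined. Lellmann and Schnörr (2011) prove the existence of primal minimizers, and Lellmann et al. (2013) discuss the dual certificate on the assumption that a dual solution is available. Known negative results are of other kinds. For scalar problems there are duality gaps caused by irregular capacities (Nozawa 1994), and dual solutions which exist but are not Lipschitz (Kaltenbach and Bartels 2022). For the Mumford–Shah lifting, calibrations can fail to exist because the relaxation has a gap (Carioni and Patrini 2026). In the main example below, the capacities are constant and there is neither a duality gap nor a relaxation gap.

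### 1.1 Contributions and Organization

We answer the question on a cube. Section 2 introduces a *reduced dual model*, in which only the differences of the fields need divergences, and proves that it has a solution for all bounded data (Theorem 1). For two labels, or in one dimension, this yields a solution of the original dual model.

Section 3 shows that in every other case the original model can have no solution, with or without smoothing (Theorem 2). The same example shows that the sufficient condition of Bae et al. is not necessary for a unique binary minimizer.

The mechanism is geometric. Where a relaxed labeling varies, $\operatorname{div}p_i$ is, up to sign, the curvature of the level lines of its $i$th component. The data control only the differences of these curvatures. We construct three functions with zero sum whose curvatures have continuous differences, although the curvatures themselves are not integrable. The curvature computation is in the appendix.

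## 2 The Convex Relaxed Potts Model and Its Dual Models

### 2.1 Primal Model

Let $\Omega\subset\mathbb R^N$ be an open cube, $n\ge2$, $\alpha>0$ and $f\in L^\infty(\Omega)^n$. Let $\triangle_+$ be the simplex with vertices $e_1,\dots,e_n$, and let $S$ be the set of measurable maps $u:\Omega\to\triangle_+$. For $s\ge0$, the primal model is

$$
\min_{u\in S}\ E^P_s(u):=\int_\Omega\Big(u\cdot f+s\sum_i u_i\log u_i\Big)+\alpha\sum_i|Du_i|(\Omega).
$$

The case $s=0$ is the convex relaxed Potts model, and $s>0$ is its smoothed version. For $h\in\mathbb R^n$ put

$$
\min\nolimits_s h:=\min_{v\in\triangle_+}\Big(v\cdot h+s\sum_i v_i\log v_i\Big).\tag{1}
$$

Thus $\min_0h=\min_ih_i$. For $s>0$ we have $\min_sh=-s\log\sum_ie^{-h_i/s}$, and the minimum in (1) is attained at the vector $\operatorname{softmax}(-h/s)$, whose entries are proportional to $e^{-h_i/s}$.

### 2.2 Dual Model and Reduced Dual Model

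We say that a bounded field $w$ *has divergence* $\operatorname{div}w\in L^1(\Omega)$ if

$$
\int_\Omega\varphi\operatorname{div}w=-\int_\Omega w\cdot\nabla\varphi\qquad\text{for all }\varphi\in C^1(\overline\Omega).
$$

This includes the condition of zero normal trace. A bar denotes the average over the labels, as in $\bar p=\frac1n\sum_ip_i$. Among tuples $p=(p_1,\dots,p_n)$ of measurable fields with $|p_i|\le\alpha$, define

- $\mathcal C$: those for which every $p_i$ has a divergence in $L^1$;
- $\widehat{\mathcal C}$: those for which every $p_i-\bar p$ has a divergence in $L^1$.

For $p\in\widehat{\mathcal C}$ put

$$
h_i(p)=f_i+\operatorname{div}(p_i-\bar p),\qquad E^D_s(p)=\int_\Omega\min\nolimits_sh(p).
$$

If $p\in\mathcal C$, then $\int\operatorname{div}\bar p=0$, so $E^D_s(p)=\int\min_s(f+\operatorname{div}p)$. Maximizing $E_s^D$ over $\mathcal C$ is therefore the *dual model* of Bae et al. (2011, Eqs. (16) and (23)). We call maximization over $\widehat{\mathcal C}$ the *reduced dual model*. The idea of working with differences of dual fields is familiar from the tighter relaxations of Chambolle et al. (2012) and Lellmann and Schnörr (2011).

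**Lemma 1** *For every $s\ge0$, $\ \sup_{\mathcal C}E^D_s=\sup_{\widehat{\mathcal C}}E^D_s=\min_SE^P_s$.*

*Proof* Let $u\in S\cap BV$. Reflection and mollification give smooth $u^k\in S$ with $u^k\to u$ a.e. and $\int|\nabla u_i^k|\to|Du_i|(\Omega)$. Since $\sum_i\nabla u_i^k=0$, for $p\in\widehat{\mathcal C}$ we have

$$
\sum_i\int u^k_i\operatorname{div}(p_i-\bar p)=-\sum_i\int p_i\cdot\nabla u_i^k.\tag{2}
$$

Passing to the limit and using (1) gives

$$
E^D_s(p)\le\int\Big(u\cdot h(p)+s\sum_iu_i\log u_i\Big)\le E^P_s(u).\tag{3}
$$

For the reverse inequality, consider $\int\big(u\cdot(f+\operatorname{div}p)+s\sum_iu_i\log u_i\big)$ with $p_i\in C_c^\infty$ and $|p_i|\le\alpha$. It is affine in $p$. It is convex and lower semicontinuous in $u$ on the weakly compact convex set $S\subset L^2$. The minimax theorem (Fan 1953) therefore allows $\min_u$ and $\sup_p$ to be exchanged. □

### 2.3 Existence of Reduced Dual Solutions

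Let $\omega=\max_{i,l}\|f_i-f_l\|_\infty$.

**Theorem 1** *For every $s\ge0$, the reduced dual model has a maximizer $p$ with*

$$
\|\operatorname{div}(p_i-p_l)\|_\infty\le n\omega+s\log n\qquad\text{for all }i,l.
$$

*For $s>0$, the primal minimizer is $u=\operatorname{softmax}(-h(p)/s)$, and $u_i\ge\frac1ne^{-(n-1)\omega/s}$.*

*Proof* Let $s>0$ and $t=\frac1ne^{-(n-1)\omega/s}$. Let $\phi\in C^2(\mathbb R)$ equal $r\log r$ on $[t,1]$ and be quadratic on each of the two remaining half-lines. Let $u$ minimize the coercive convex functional

$$
\int\Big(u\cdot f+s\sum_i\phi(u_i)\Big)+\alpha\sum_i|Du_i|(\Omega)
$$

over $u\in L^2\cap BV$ with $\sum_iu_i=1$. No sign constraint is imposed.

Put $w_i=(t-u_i)_+$. By the coarea formula,

$$
|D(u_i+\varepsilon w_i)|(\Omega)=|Du_i|(\Omega)-\varepsilon|Dw_i|(\Omega)\qquad(0\le\varepsilon\le1).
$$

With the triangle inequality, this shows that the variation $u_i+\varepsilon(w_i-\bar w)$ does not increase the sum of the total variations. Hence

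$$
\int\sum_i(w_i-\bar w)\big(f_i+s\phi'(u_i)\big)\ge0.\tag{4}
$$

Pointwise, $\sum_i(w_i-\bar w)f_i\le\frac{n-1}n\omega\sum_iw_i$. Moreover,

$$
\sum_i(w_i-\bar w)\phi'(u_i)=\frac1n\sum_{i<l}(w_i-w_l)\big(\phi'(u_i)-\phi'(u_l)\big)\le\frac1n\sum_iw_i\big(\phi'(u_i)-\phi'(\tfrac1n)\big).
$$

Indeed, every pair contributes a nonpositive term, and we keep only the pairs containing a largest component of $u$, which is at least $1/n$. If $w_i>0$, then $\phi'(u_i)-\phi'(\frac1n)<-(n-1)\omega/s$. So the integrand in (4) is negative wherever $w\neq0$. It follows that $w=0$, that is, $t\le u_i\le1$.

Put $\ell_i=f_i+s\log u_i$. Varying $u$ in a direction $v\in C^1(\overline\Omega)^n$ with $\sum_iv_i=0$, and in the directions $\pm(u_i-\frac1n)_i$, gives

$$
\Big|\int\ell\cdot v\Big|\le\alpha\sum_i\int|\nabla v_i|,\qquad\int\bar\ell=\int\ell\cdot u+\alpha\sum_i|Du_i|(\Omega)=E_s^P(u).
$$

By the Hahn–Banach theorem there are fields $|p_i|\le\alpha$ with $\int\ell\cdot v=\sum_i\int p_i\cdot\nabla v_i$ for all such $v$. This says that $\operatorname{div}(p_i-\bar p)=\bar\ell-\ell_i$. Thus $h_i(p)=\bar\ell-s\log u_i$, and $E^D_s(p)=\int\bar\ell=E^P_s(u)$. By (3), both $u$ and $p$ are optimal. Finally, $|\ell_i-\ell_l|\le\omega+s\log(1/t)=n\omega+s\log n$.

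For $s=0$, take weak* limits in $L^\infty$ of these maximizers $p^s$, and of $h(p^s)$, along a sequence $s\downarrow0$. We have

$$
E_0^D(p^s)\ge E_s^D(p^s)\ge\min E_0^P-s|\Omega|\log n.
$$

The functional $h\mapsto\int\min_0h$ is concave and continuous, hence weakly upper semicontinuous. So the limit is a maximizer, and it inherits the bound. □

### 2.4 Discussions and Comments

For $s=0$, equality in (3) shows that every primal minimizer uses, almost everywhere, only labels for which $h_i(p)$ is minimal. So the characterization and the unique-minimum criterion of Bae et al. (2011, Theorem 1 and Proposition 1) apply to reduced dual solutions, which always exist.

For $s>0$, let $u$ be the primal minimizer. The slack in the first inequality of (3) is $s$ times the integrated relative entropy of $u$ with respect to $\operatorname{softmax}(-h(p)/s)$. By Pinsker's inequality, these soft labelings converge to $u$ in $L^1$ along every maximizing sequence, whatever happens to the divergences.

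## 3 Nonexistence of Dual Solutions

**Theorem 2** *Let $N\ge2$, $n\ge3$, $\alpha>0$ and $1\le q<\infty$. There are $f^0,\eta\in C(\overline\Omega)^n$, Hölder continuous with an exponent depending on $q$ if $q>1$, with the following properties. Consider the two cases*

- *(A) $s=0$ and $f=f^0+\eta$;*
- *(B) $s>0$ is arbitrary and $f=f^0+\gamma$, for any constant $\gamma\in\mathbb R^n$.*

*Then:*

1. *In case (A), the primal model has exactly one minimizer. It equals $e_1$ on one half of the cube and $e_2$ on the other.*
2. *In both cases, every maximizing sequence $p^k\in\mathcal C$ satisfies $\|\operatorname{div}p^k_3\|_{L^q}\to\infty$. For every reduced dual solution, the distribution $\operatorname{div}p_3$ is not in $L^q(\Omega)$, and if $q=1$ it is not a finite measure.*
3. *In case (A), there is a nonempty open set on which every reduced dual solution has $h_1=h_2=h_3=\min_ih_i$.*

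**Corollary 1** *Fix $s\ge0$ and $\alpha>0$. The dual model has a maximizer in $\mathcal C$ for every $f\in C(\overline\Omega)^n$ if and only if $n=2$ or $N=1$. In these two cases, it has a maximizer with bounded divergences for every bounded $f$.*

*Proof* Necessity is Theorem 2 with $q=1$. For sufficiency, take $p$ from Theorem 1. If $n=2$, replace $p_i$ by $p_i-\bar p$. If $N=1$, replace it by $p_i-\frac12(\max_lp_l+\min_lp_l)$, which is a Lipschitz function of the differences. The new fields are bounded by $\alpha$, have bounded divergences, and give the same energy. □

### 3.1 A Linear Model Problem

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$, and let $\langle\cdot\rangle$ denote the mean value. For $W=W(\xi_1,\xi_2)$, subscripts denote partial derivatives.

**Lemma 2** *For $1\le q<\infty$ and $K\ge2$, there are smooth functions $m>0$ on $\mathbb T$ and $W$ on $\mathbb T^2$ with*

$$
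\|W_{11}+m(\xi_1)W_{22}\|_\infty\le1,\qquad\langle|W_{11}|^q\rangle\ge K^q.
$$

*If $q>1$, one can also have $\|m\|_{C^2}+\|1/m\|_\infty+\|W\|_{C^3}\le K^{C(q)}$.*

This is a non-inequality in the spirit of Ornstein (1962). The case $q=1$ is modeled on the failure of bounded variation for bounded harmonic functions (Rudin 1955), and it uses the complex Riesz product of Salem and Zygmund (1947). The ellipticity ratio is unbounded as $K\to\infty$, unlike in the three-dimensional counterexamples of Le et al. (2026).

*Proof* Let $q>1$. Fix a smooth $\beta\ge0$ supported in $(-1,1)$ with integral $\pi$. On $[-\pi,\pi]$ put $m(\xi)=\frac12+\delta^{-1}\beta(\xi/\delta)$, so that $\langle m\rangle=1$. Let $w$ be periodic with $w''=m-1$ and $w(0)=1$. Then $|w'|\le4\pi$. For $W=w(\xi_1)\cos\xi_2$,

$$
|W_{11}+mW_{22}|\le1+m|1-w|\le1+4\pi|\xi_1|m\le C,
$$

whereas $\langle|W_{11}|^q\rangle\ge c\,\delta^{1-q}$ for small $\delta$. The norms in the statement are $O(\delta^{-3})$. Divide $W$ by $C$, and take $\delta$ to be a suitable negative power of $K$.

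Now let $q=1$, and fix an integer $L$. For $l=1,\dots,L$, let $E_l=\{\frac{l-1}L<|\xi|<\frac lL\}$. Choose a smooth $\varphi_l:\mathbb T\to[0,1]$ which vanishes for $|\xi|\le\frac{l-1}L$, equals $1$ for $|\xi|\ge\frac lL$, and has derivative compactly supported in $E_l$. Choose $V_l\in C_c^\infty(E_l)$ with $V_l\ge|\varphi_l''|$. For an integer $B\ge3$ put

$$
m=B^{-2L-2}+\sum_lB^{-2l}V_l.
$$

For $k\ge1$, let $w_k>0$ be the periodic solution of $-w_k''+k^2mw_k=1$.

Take $k=B^l$. Since $k^2m\ge V_l$, the comparison principle bounds $w_k$ by the solution of $-w''+V_lw=1$, which does not depend on $B$. Also $k^2m\le V_l+C_LB^{-2}$ wherever $\varphi_l>0$. Testing the equation with $\varphi_l$ gives

$$
1-\tfrac1\pi\le\langle\varphi_l\rangle=\langle w_k(-\varphi_l''+k^2m\varphi_l)\rangle\le2\langle V_lw_k\rangle+C_L'B^{-2}.
$$

Hence, for large $B$,

$$
\langle\mathbf 1_{E_l}\,k^2mw_k\rangle\ge\tfrac14\qquad(k=B^l,\ l=1,\dots,L).\tag{5}
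$$

Consider the trigonometric polynomial

$$
\psi(\xi_2)=\tfrac12\operatorname{Im}\prod_{l=1}^L\big(1+\mathrm i L^{-1/2}\cos B^l\xi_2\big)=\sum_kc_k\cos k\xi_2.
$$

We have $|\psi|\le\frac12\sqrt e<1$. The sums $\sum_l\epsilon_lB^l$ with $\epsilon_l\in\{0,\pm1\}$ are distinct, so $c_0=0$ and $c_{B^l}=\frac12L^{-1/2}$.

Put $W=-\sum_kc_kw_k(\xi_1)\cos k\xi_2$. Then $W_{11}+mW_{22}=\psi$. For each $\xi_1$ and each $k$, the mean of $|mW_{22}|$ in $\xi_2$ is at least $\frac12|c_k|k^2mw_k(\xi_1)$. Use $k=B^l$ on $E_l$, and sum (5) over these disjoint sets. This gives $\langle|mW_{22}|\rangle\ge\sqrt L/16$, and so $\langle|W_{11}|\rangle\ge\sqrt L/16-1$. □

### 3.2 Construction of the Data

By scaling, we may assume $\alpha=1$ and $\Omega=(-2,2)^N$. We work with $N=2$, coordinates $(x,y)$ and $e_x=(1,0)$. For $N>2$, all objects are extended constantly in the remaining variables.

**Background.** Fix the following functions.

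- $b$ is even, smooth and positive on $(-1,1)$, with $b=1$ on $[-\frac12,\frac12]$ and $b(t)=(1-|t|)_+^3$ for $|t|\ge\frac34$.
- $\sigma$ is smooth and odd, with $0<\sigma\le\frac13$ for $y>0$. It equals $y^3$ for $|y|\le\frac1{10}$, equals $y$ on $J=(\frac18,\frac14)$, and is constant for $y\ge1$.
- $\vartheta_0$ is smooth, even and positive away from $0$. It equals $x^2$ for $|x|\le\frac18$ and $1$ for $|x|\ge\frac16$.

Put $z=x+\sigma(y)$.

**Oscillations.** Let $j\ge j_0$, with $j_0$ large. Lemma 2 with $K=4^j$, after multiplying $W$ by $2^{-j}$, gives $m_j$ and $W^j$ such that

$$
\|W^j_{11}+m_jW^j_{22}\|_\infty\le2^{-j},\qquad\langle|W^j_{11}|^q\rangle\ge2^{j}.\tag{6}
$$

Put

$$
M_j=2^j+\|m_j\|_{C^2}+\|1/m_j\|_\infty+\|W^j\|_{C^3},\qquad\varepsilon_j=M_j^{-3}.
$$

If $q>1$, then $M_j\le2^{Cj}$.

Choose $\chi\in C_c^\infty((\frac12,1)\times J)$ equal to $1$ on an open rectangle. Choose $\rho\in C_c^\infty(\frac12,1)$ equal to $1$ near the projection of $\operatorname{supp}\chi$ on the $x$-axis. Both take values in $[0,1]$. Put $\chi_j=\chi(2^jx,y)$ and $\rho_j=\rho(2^jx)$, and let $R_j$ be the rescaled rectangle, on which $\chi_j=1$. Define

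$$
P=\sum_jP_j,\qquad P_j=\varepsilon_j^6\,\chi_j\,W^j\big(x/\varepsilon_j^3,\ z/\varepsilon_j^5\big).
$$

On $I_j=(2^{-j-1},2^{-j})$ put

$$
\vartheta=(1-\rho_j)x^2+2^{-1/2}\rho_j\,\varepsilon_j^4\,m_j(x/\varepsilon_j^3),
$$

and put $\vartheta=\vartheta_0$ elsewhere. Finally, let $a(x)=b(x)/\vartheta(x)$ for $x\ne0$.

**Three gradient fields.** For $x\neq0$ define

$$
g_1=a(x)e_x-\nabla P,\qquad g_3=b(z)\nabla z+2\nabla P,\qquad g_2=-g_1-g_3.
$$

On the supports of the $P_j$, let $\nu_i=g_i/|g_i|$. Elsewhere let

$$
\nu_1=e_x,\qquad\nu_3=\frac{\nabla z}{|\nabla z|},\qquad\nu_2=-\frac{(1,\theta\sigma')}{|(1,\theta\sigma')|},\qquad\theta=\frac{b(z)}{a(x)+b(z)}.
$$

Here $\theta=0$ on $\{x=0\}$. Where its denominator vanishes, we set $\theta=1$ if $x\sigma(y)<0$, and $\theta=0$ otherwise. Then $g_i=|g_i|\nu_i$ for $x\neq0$. Write $\kappa_i=\operatorname{div}\nu_i$ off the coordinate axes.

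**Proposition 1** *For large $j_0$, the following statements hold.*

1. *The unit fields $\nu_i$ are continuous on $\overline\Omega$ and $C^1$ off the axes. They equal $\pm e_x$ for $|y|\ge1$. Moreover, $\nu_1\cdot e_x>0$, $\nu_3\cdot e_x>0$, $|g_i|\ge\frac12$ on each $R_j$, and $a\ge cx^{-2}$ near $0$.*
2. *The differences $\kappa_i-\kappa_l$ extend continuously to $\overline\Omega$, and are Hölder continuous if $q>1$. On $\{|x|\ge\frac16\}$, each $\nu_i$ and each $\kappa_i$ is Hölder continuous.*
3. *$\sum_j\int_{R_j}|\kappa_3|^q=\infty$.*

The proof is given in the appendix.

**The data.** Let $\zeta:\mathbb R\to[0,1]$ be smooth and supported in $(-\frac32,\frac32)$, with $\{\zeta=1\}=[-1,1]$. Put

$$
\zeta_1=\zeta(x),\quad\zeta_2=\zeta(3x/4),\quad\zeta_3=\zeta(z),\qquad p_i^*=-\zeta_i\nu_i\quad(i\le3),
$$

and $p_i^*=p_3^*$ for $i\ge4$. For $i\le 3$, we have $\zeta_i=1$ wherever $g_i\ne0$, and also for $|x|\le\frac23$.

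The fields $p_i^*$ are continuous and have zero normal component on $\partial\Omega$. By Proposition 1, the pointwise divergence of $p_i^*-\bar p^*$ extends continuously to $\overline\Omega$. The divergence theorem on the four quadrants then shows that $p^*\in\widehat{\mathcal C}$. Define

$$
f_i^0=-\operatorname{div}(p_i^*-\bar p^*),\qquad\eta_1=\eta_3=(-x-\tfrac32)_+,\quad\eta_2=(x-\tfrac32)_+,\quad\eta_i=1\ \ (i\ge4).
$$

These functions have the regularity claimed in Theorem 2. We have $h(p^*)=\eta$ in case (A), and $h(p^*)=\gamma$ in case (B).

### 3.3 The Primal Solution

*Proof of Theorem 2(1)* Since $p^*$ is continuous, we may pass to the limit in (2) under strict convergence in $BV$ (Ambrosio et al. 2000, Proposition 3.15). For $u\in S\cap BV$ this gives

$$
E_0^P(u)=\int\eta\cdot u+\sum_i\Big(|Du_i|(\Omega)+\int p_i^*\cdot dDu_i\Big).
$$

All terms are nonnegative. They vanish for the labeling $u^*$ which is $e_2$ on $\{x<0\}$ and $e_1$ on $\{x>0\}$, because $\nu_1=-\nu_2=e_x$ on $\{x=0\}$. So the optimal value is $0$, and every minimizer $u$ satisfies:

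- $u_i=0$ for $i\ge4$, $\ u=e_2$ for $x<-\frac32$, and $u_2=0$ for $x>\frac32$;
- for $i\le3$, $Du_i=\nu_i|Du_i|$, and this measure is concentrated on $\{\zeta_i=1\}$.

In particular, if $N>2$ then $u$ depends only on $(x,y)$.

Consider the strip $Y=\{|y|<\frac1{10}\}$, where $P=0$. There $u_1=U_1(x)$ and $u_3=U_3(z)$, with $U_1,U_3$ bounded and nondecreasing, and with $U_1',U_3'$ supported in $[-1,1]$. The measure $Du_2=-Du_1-Du_3$ is parallel to $\nu_2$, and so is $g_2$. Hence their cross product vanishes.

Where $y\ne0$ in $Y$, we have $\sigma'\neq0$, and we may use $(x,z)$ as coordinates. The vanishing of the cross product becomes the identity of measures

$$
U_1'\otimes b(z)\,dz=a(x)\,dx\otimes U_3'\qquad\text{on }\{x\ne0,\ 0<|z-x|<10^{-3}\}.\tag{7}
$$

Given $x_1\in[-1,1]\setminus\{0\}$, choose $z_1\in(-1,1)$ with $0<|z_1-x_1|<10^{-3}$, and integrate (7) over a short interval around $z_1$. We find $U_1'=\tau a\,dx$ near $x_1$, for some constant $\tau$. Since $a>0$ on $0<|x|<1$, the constant $\tau$ is the same throughout $(0,1)$, and likewise throughout $(-1,0)$.

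But $U_1$ is bounded, and $a$ is not integrable on either side of $0$. Hence $\tau=0$, and $U_1'$ is supported at $0$. Now (7), used with $0<|x|<1$, gives $U_3'=0$ near every point of $[-1,1]$. The values of $u$ for $|x|>\frac32$ then force $u=u^*$ on $Y$.

It remains to extend this to $\Omega$. The function $u_3\ge0$ is constant on $\{x>\frac43\}$, hence zero there. It is nondecreasing in $x$, so it vanishes everywhere. On $\{x<0\}$, and near each line $x=2^{-j}$, we have $\nu_1=e_x$, so $u_1$ is independent of $y$ there. Thus $u_1=0$ on $\{x<0\}$ and $u_1=1$ near these lines. Since $u_1$ is nondecreasing in $x$, it follows that $u=u^*$. □

### 3.4 Maximizing Sequences

The field $g_1$ is not integrable, so the $g_i$ do not come from a second primal minimizer. Their truncations are nevertheless close enough to optimal to determine the dual solution on the rectangles $R_j$.

*Proof of Theorem 2(2) and (3)* Let $\delta=2^{-j_1}$ with $j_1>j_0$, and let $P_\delta=\sum_{j<j_1}P_j$. Choose a continuous $a_\delta\ge0$ which equals $a$ for $|x|\ge\delta$ and has $\int_{-\delta}^\delta a_\delta\le\delta$. Define $v\in C^1(\overline\Omega)^n$ by

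$$
v_1=\int_{-2}^xa_\delta-P_\delta,\qquad v_3=\int_{-3}^zb+2P_\delta,\qquad v_2=-v_1-v_3,\qquad v_i=0\ \ (i\ge4).
$$

For $i\le3$ we have $\nabla v_i=g_i$ on $\{|x|\ge\delta\}$, and $\int_{\{|x|<\delta\}}|\nabla v_i|\le C\delta$ with $C$ independent of $\delta$. Both $v_1$ and $v_3$ are nondecreasing in $x$, vanish for $x\le-\frac43$, and are constant for $x\ge\frac43$.

For $p\in\widehat{\mathcal C}$ put

$$
\Lambda_\delta(p)=\int v\cdot\big(h(p)-h(p^*)\big)=\sum_i\int\nabla v_i\cdot(p_i^*-p_i).
$$

Where $g_i\ne0$, we have $g_i=-|g_i|p_i^*$ and $|p_i^*|=1\ge|p_i|$. Therefore

$$
\Lambda_\delta(p)\le C\delta-\frac12\sum_{i\le3}\int_{\{|x|>\delta\}}|g_i|\,|p_i-p_i^*|^2.\tag{8}
$$

Let $p^k$ be a maximizing sequence in $\widehat{\mathcal C}$. By Lemma 1, this includes all maximizing sequences in $\mathcal C$. We claim that

$$
\liminf_k\Lambda_\delta(p^k)\ge0.\tag{9}
$$

Note that each component of $h(p)-h(p^*)$ has integral zero.

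In case (A), take $u=e_2+tv$, where $1/t$ is the value of $v_1+v_3$ at $x=2$. Then $u\in S$ and $\eta\cdot u=0$. By (1), $E_0^D(p^k)\le t\Lambda_\delta(p^k)$. The left side tends to $0$, which proves (9).

In case (B), take $u=\operatorname{softmax}(-\gamma/s)+tv$, which lies in $S$ for small $t>0$. The first term is the interior minimizer in (1) for $h=\gamma$. Taylor expansion therefore gives

$$
E^D_s(p^k)\le E^D_s(p^*)+C't^2+t\Lambda_\delta(p^k),
$$

with $C'$ independent of $k$ and $t$. Since $\lim_kE_s^D(p^k)\ge E_s^D(p^*)$, we obtain $\liminf_k\Lambda_\delta(p^k)\ge-C't$. Letting $t\to0$ proves (9).

Combine (8) and (9), and then let $\delta\to0$. This shows that

$$
p_i^k\to p_i^*\quad\text{in }L^2(R_j),\qquad\text{for every }j\text{ and }i\le3.\tag{10}
$$

In particular, $\operatorname{div}p_3^k\to-\kappa_3$ in distributions on each $R_j$. For $p^k\in\mathcal C$, lower semicontinuity of the norm gives, for every $j_2$,

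$$
\liminf_k\|\operatorname{div}p_3^k\|_{L^q}^q\ge\sum_{j\le j_2}\int_{R_j}|\kappa_3|^q.
$$

The right side is unbounded by Proposition 1(3).

If $p$ is a reduced dual solution, apply (10) to the constant sequence. Then $p_i=p_i^*$ on $R=\bigcup_jR_j$ for $i\le3$. So $\operatorname{div}p_3=-\kappa_3$ on $R$, which completes (2). In case (A), it also follows that $h_1(p)=h_2(p)=h_3(p)$ on $R$. This common value is minimal, by equality in (3), because $u^*=e_1$ on $R$. □

### 3.5 Discussions and Comments

*Maximal flows.* The flow model of Yuan et al. (2010) maximizes $\int\lambda$ subject to $\lambda\le f_i+\operatorname{div}p_i$ and $|p_i|\le\alpha$, once the sink flows are eliminated. In case (A) with $q=1$, it has no maximal flow with integrable source and sink flows. Admitting finite measures does not help, since the proof of (10) uses only $C^1$ test functions and applies unchanged.

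*The certificate.* For two labels, a unique minimizer always has a dual solution without ties almost everywhere. This follows from the level set theory of total variation denoising (Chambolle 2005). Parts (1) and (3) of Theorem 2 show that this converse to the criterion of Bae et al. fails from three labels on, when $N\ge2$.

*Image data.* Adding one function to all the $f_i$ shifts the energies by a constant. For three non-collinear color vectors $c_i$, the two independent differences of the costs $|I-c_i|^2$ give affine coordinates on the plane through the $c_i$. So for $n=3$ the examples are realized by Mumford–Shah data terms of a continuous color image $I$.

## 4 Conclusions

On a cube, the dual Potts model has a solution for all continuous data exactly when $n=2$ or $N=1$. Otherwise a solution can fail to exist even when the relaxation is exact and uniquely solvable, and log-sum smoothing does not restore existence in general. The obstruction lies in the common part of the divergences, which has no effect on the labeling. Removing it gives a dual model that is solvable for all bounded data.

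The examples are tuned to the value of $\alpha$, and we make no claim about generic data. We leave open whether Hölder data always admit a solution with integrable divergences, and whether smooth data always admit one with square integrable divergences.

## Appendix: Proof of Proposition 1

Constants below do not depend on $j$. We use one elementary fact. Suppose that $|F|\le Cd$ and $|\nabla F|\le Cd^{-\beta}$, where $d$ is the distance to a line and $\beta\geq 1$. Then $F$ is Hölder continuous with exponent $1/(1+\beta)$. For two points at distance $r\le1$, use the first bound if one of them has $d\le2r^{1/(1+\beta)}$, and the second otherwise.

**Step 1: away from $\{x=0\}$.** For $|x|\ge2^{-j_0}$ we have $P=0$, so $\nu_1$ and $\nu_3$ are smooth. The field $\nu_2$ is smooth for $0<|x|<\frac12$ off the supports of the $P_j$.

Let $|x|\ge\frac16$, so that $a=b(x)$. Suppose that $b(x)+b(z)$ vanishes at a point with $y\ne0$. Then $|x|>1$ if $x\sigma<0$, and $|z|>1$ if $x\sigma>0$. In either case $\theta$ is constant near that point. Hence $\theta$ is $C^2$ for $y\ne0$.

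Now let $0<|y|<\frac1{10}$, and regard $\theta$ as a function of $(x,z)$. Where $b(x)b(z)=0$, its first and second derivatives vanish. Elsewhere $b(x)+b(z)\ge c|\sigma|^3$, and $|b^{(k)}|\le Cb^{1-k/3}$ for $k=1,2$. So the derivatives of $\theta$ of order $k\le2$ are $O(|\sigma|^{-k})=O(|y|^{-3k})$.

For $T=\theta\sigma'$, in the coordinates $(x,y)$, this gives

$$
T=O(y^2),\qquad T_x=O(|y|^{-1}),\qquad T_y=O(|y|),\qquad D^2T=O(|y|^{-6}).
$$

Thus

$$
\kappa_2=-\frac{T_y-TT_x}{(1+T^2)^{3/2}}=O(|y|),
$$

and $|\nabla\kappa_2|$ is bounded by a power of $1/|y|$. So $\nu_2$ and $\kappa_2$ are Hölder continuous on $\{|x|\ge\frac16\}$.

**Step 2: size estimates near $\{x=0\}$.** Let $0<|x|\le2^{-j_0}$, so that $b(x)=b(z)=1$. On $I_j$, drop the index $j$ from $M$, $\varepsilon$, $m$ and $W$. Since $\varepsilon=M^{-3}$ and $M\ge2^j$, the definition of $\vartheta$ gives

$$
0<\vartheta\le Cx^2,\qquad|\vartheta'|\le C|x|.
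$$

On $\operatorname{supp}P_j$ we have $z=x+y$. In the coordinates $(x,z)$,

$$
|\partial_x^k\partial_z^lP|\le CM\varepsilon^{6-3k-5l}\qquad(k+l\le3),
$$

$$
P_{xx}=\chi_jW_{11}+O(M^2\varepsilon^3),\qquad\varepsilon^4P_{zz}=\chi_jW_{22}+O(M\varepsilon^5).
$$

In particular $|\nabla P|\le CM^{-2}$. Together with Step 1, this proves part (1) for large $j_0$.

**Step 3: the curvatures.** For a function $v$ with nonzero gradient,

$$
\operatorname{div}\frac{\nabla v}{|\nabla v|}=\frac{v_{xx}v_y^2-2v_{xy}v_xv_y+v_{yy}v_x^2}{|\nabla v|^3}.\tag{11}
$$

The numerator is invariant under linear changes of variables with determinant one.

The field $\nu_3$ is the normalized gradient of $v=z+2P$. On $\operatorname{supp}P_j$, compute the numerator in the coordinates $(x,z)$. There $v_z=1+O(M\varepsilon)$, $v_x=O(M\varepsilon^3)$, $v_{xz}=O(M\varepsilon^{-2})$ and $v_{zz}=O(M\varepsilon^{-4})$. So the numerator is $2\chi_jW_{11}+O(M^2\varepsilon)$. The denominator is $2^{3/2}+O(M\varepsilon)$. Since $M^2\varepsilon\le2^{-j}$,

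$$
\kappa_3=2^{-1/2}\chi_jW_{11}+O(2^{-j}).\tag{12}
$$

The fields $\nu_1$ and $\nu_2$ are the normalizations of $\pm\vartheta^{-1}e_x+\nabla Q$, with $Q=-P$ and $Q=-z-P$ respectively. As $\nabla Q$ is bounded and $\vartheta$ is small, (11) gives

$$
\kappa_i=\vartheta Q_{yy}+O\big(\vartheta|\vartheta'|+\vartheta^2|D^2Q|\big),\qquad i=1,2.\tag{13}
$$

On $\operatorname{supp}P_j$ we have $\vartheta=2^{-1/2}\varepsilon^4m$, $|\vartheta'|\le M\varepsilon$, $Q_{yy}=-P_{zz}$ and $|D^2Q|\le CM\varepsilon^{-4}$. Hence

$$
\kappa_i=-2^{-1/2}\chi_j\,mW_{22}+O(2^{-j}),\qquad i=1,2.\tag{14}
$$

By (6), (12) and (14), all differences of curvatures are $O(2^{-j})=O(|x|)$ on $\operatorname{supp}P_j$.

Off these supports, (13) gives $\kappa_1,\kappa_2=O(x^2)$. There $\kappa_3$ equals $\kappa_0:=\operatorname{div}(\nabla z/|\nabla z|)$, a smooth function which vanishes for $y\in J$. Therefore, throughout $0<|x|\le2^{-j_0}$,

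$$
\kappa_1-\kappa_2=O(|x|),\qquad\kappa_3-\kappa_1-\kappa_0=O(|x|).
$$

This proves the continuity in part (2).

On $I_j$ we have $\vartheta\ge M^{-14}$, and the derivatives of $g_i$ up to order two are bounded by a fixed power of $M$. Since $|g_i|\ge\frac12$ there, the same is true of $\nabla\kappa_i$. If $q>1$, then $M\le2^{Cj}$, so $|\nabla\kappa_i|\le C|x|^{-C}$. This bound is immediate for $x<0$, where $a=x^{-2}$ and $P=0$. The elementary fact above now gives Hölder continuity.

**Step 4: the lower bound.** The sides of $R_j$ have lengths comparable to $2^{-j}$ and $1$. They are much longer than the periods $2\pi\varepsilon^3$ in $x$ and $2\pi\varepsilon^5$ in $z$. Integrating over whole periods, first in $y$ and then in $x$, and using (6), we obtain

$$
\int_{R_j}\big|W_{11}(x/\varepsilon^3,z/\varepsilon^5)\big|^q\ge\tfrac14|R_j|\,2^j\ge c>0.
$$

By (12), $\int_{R_j}|\kappa_3|^q$ is bounded below by a positive constant for all large $j$. This proves part (3). □
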